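# When Does Transformed $\ell_1$ Robust PCA Control the Rank? A Sharp Threshold Created by the Entrywise Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for Robust Principal Component Analysis (RPCA) with missing data are usually defined under an entrywise bound, which is regarded as a technical device. We ask what this bound does to the rank of the estimate, for the transformed $\ell_1$ (TL1) model of Zhao, Zhang, Wang and Lou and for its nuclear norm limit. For $m\times m$ matrices with entries in $[-1,1]$, the answer depends on the slope of the spectral penalty at zero. If the slope exceeds $C/m$ and the penalty dominates the noise, the estimated rank is at most $1+\epsilon$ times the true rank, up to a term for the corruptions. If the slope is below $c/m$, a matrix of rank at most 12, lying well inside the constraint set, can force every global minimizer to have polynomially large rank. For the nuclear norm, a matrix of bounded rank can produce an estimate of rank at least $m/3$ from complete, noiseless data. We also determine the accuracy that must be given up for rank control. With $N$ observations and shape parameter $a_1$, a bounded rank and the optimal mean squared error $m/N$ are compatible if and only if $a_1=O(m^2/N)$.

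**Keywords:** Robust principal component analysis, Transformed $\ell_1$ regularization, Entrywise constraint, Rank estimation, Lower bounds.

## 1 Introduction

Many high-dimensional datasets are driven by a small number of factors, and that number is often of direct interest. RPCA [2] separates these factors from sparse corruptions by writing the data as a low-rank matrix plus a sparse one. When the data are noisy and incomplete, much of the theory restricts the estimator to a box $\|L\|_\infty\le\zeta$ [3, 4, 5, 6]. The box replaces incoherence conditions and leads to minimax optimal error bounds in the Frobenius norm.

A small Frobenius error does not imply a small rank. Rank bounds are known for rank-penalized regression [7], for singular value thresholding [8], and for the matrix LASSO under restricted isometry [9]. Convex RPCA is known to be nearly low-rank under incoherence and conditioning assumptions [10]. These results concern estimators without a box.

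Zhao et al. [1], extending [11], apply the TL1 penalty to both components and keep the box. They state that the estimated rank has the order of the true rank when the shape parameter satisfies $a_1=o(\sqrt m)$, at the cost of the slow error rate $\sqrt{m\log m/N}$. Their argument differentiates the objective with respect to one singular value. However, decreasing a singular value can increase an entry and leave the box, and the argument does not account for the resulting Lagrange multiplier.

This raises a question that, to our knowledge, has not been studied: *can the box itself create rank, and which tunings prevent it?* Our **contributions** are as follows.

1. **Rank control in the presence of the box:** We bound the multiplier along every row and column. This yields rank control once the slope of the penalty at zero exceeds $C/m$ (Section 3.1).
2. **Rank inflation:** Below the slope $c/m$, the rank can be polynomially large. For the nuclear norm it can be linear in $m$ (Section 3.2).
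3. **The critical shape parameter and the price of rank control:** Under the tuning of [1], the transition occurs at $a_1\asymp\sqrt{m^3\log m/N}$. Over all tunings, we determine when rank control is compatible with the optimal error rate (Section 3.3).

Two ideas are adapted from earlier work. The first is that a steep concave penalty keeps nonzero coefficients away from zero [12, 1]. The second is that sums and differences of pairs of vectors can force a semidefinite program to have a high-rank solution, as in Slofstra's generalization of the CHSH game [13]. Here those constraints have to be generated by a matrix of bounded rank.

## 2 The model

### 2.1 Problem setup

Let $L_0,S_0\in\mathbb R^{m\times m}$ have entries in $[-1,1]$, so that $\zeta=1$ after rescaling. Let $T$ have independent Bernoulli$(p_{ij})$ entries. Wherever $T_{ij}=1$, we observe the corresponding entry of
$$Y=L_0+S_0+\sigma\xi .$$
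We write $p$ for the average of the $p_{ij}$, and $N=pm^2$ for the expected sample size. The matrix $L_0$ is fixed. The corruption $S_0$ is arbitrary, with at most $s_0$ observed nonzero entries. The theory in [1] samples with replacement, whereas the present model also includes complete observation.

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\circ$ is the entrywise product. We set
$$\langle A,B\rangle_N=\frac1N\sum_{i,j}T_{ij}A_{ij}B_{ij},\qquad \|A\|_N^2=\langle A,A\rangle_N .$$
A *line* is a row or a column, and $\delta_{ij}$ is the Kronecker symbol.

### 2.2 Problem formulation

The TL1 penalties are
$$\Phi_a(L)=\sum_j\frac{(a+1)\sigma_j(L)}{a+\sigma_j(L)},\qquad \phi_a(S)=\sum_{i,j}\frac{(a+1)|S_{ij}|}{a+|S_{ij}|},$$
with $\Phi_\infty=\|\cdot\|_*$ and $\phi_\infty=\|\cdot\|_1$. As in [1], $(\hat L,\hat S)$ denotes any global minimizer of
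$$Q(L,S)=\|Y-L-S\|_N^2+\lambda_1\Phi_{a_1}(L)+\lambda_2\phi_{a_2}(S)\quad\text{subject to}\quad \|L\|_\infty,\|S\|_\infty\le1 .$$

We describe the spectral penalty by its height $h$, its slope $\mu$ at zero, and its normalized slope $\kappa$:
$$h=\lambda_1(a_1+1),\qquad \mu=h/a_1,\qquad \kappa=m\mu .$$
Thus $\lambda_1\Phi_{a_1}(L)=F(L):=\sum_jf(\sigma_j(L))$, where $f(t)=\mu a_1t/(a_1+t)$. For $a_1=\infty$ we have $\mu=\lambda_1$ and $f(t)=\mu t$.

## 3 Theoretical properties

The following assumptions are in force throughout.

**Assumption 1.** We have $pm\ge\log^3m$, and $p/\nu\le p_{ij}\le\nu p$ for a constant $\nu\ge1$.

**Assumption 2.** We have $0\le\sigma\le1$. The $\xi_{ij}$ are i.i.d., centered and independent of $T$, with $\mathbb E\exp(|\xi_{ij}|/c_1)\le e$ for a constant $c_1\ge1$.

**Assumption 3.** We have $N\lambda_2\ge\theta+10c_1\sigma\log m$ for a constant $\theta\in(0,1]$.

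Assumption 3 places the sparse penalty above the noise level. It follows from the condition $N\lambda_2\gtrsim\log m$ of [1], taken with a large enough constant. The parameter $a_2$ is arbitrary.

Positive constants $c,C$ may change from line to line. They depend only on $\nu,c_1,\theta$ and on the parameter $\gamma$ of Theorem 3.2. We assume that $m$ is sufficiently large. All proofs are in Appendix A.

### 3.1 Rank control above the threshold

**Theorem 3.1.** *Let $a_1<\infty$ and $\operatorname{rank}(L_0)\le r$ with $r\ge1$, and put $\bar r=r+2s_0/(Nh)$. With probability at least $1-C/m$, every global minimizer satisfies the following.*

*(i) If $h\ge Cm/N$ and $\kappa\ge C\sqrt{m\log m/N}$, then*
$$\frac{\|\hat L-L_0\|_F^2}{m^2}\le Ch\bar r,\qquad \operatorname{rank}(\hat L)\le C\bar r\Big(1+\frac{a_1}{\kappa}\Big).$$

*(ii) If $h\ge C\epsilon^{-1}m/N$ and $\kappa\ge C\epsilon^{-2}$ for some $\epsilon\in(0,1]$, then also*
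$$\operatorname{rank}(\hat L)\le(1+\epsilon)\bar r .$$

No incoherence or signal strength is assumed. The proof uses one move that always respects the box, namely shrinking a whole row or column. This move cannot increase the penalty, so its effect on the loss bounds the multiplier on that line.

### 3.2 Rank inflation below the threshold

The slope required in part (ii) is far above the noise level in part (i). Our main result shows that it cannot be lowered by more than a constant factor. Define
$$\Theta=p\,\min\{a_1,\kappa m\}\,\min\{1,\kappa/\sigma\},$$
where the last factor is 1 if $\sigma=0$.

**Theorem 3.2.** *Fix $\gamma\in(0,1]$, and let $p_{ij}=p$ and $S_0=0$. If $\kappa\le c$ and $\Theta\ge C$, there is a matrix $L_0$ with*
$$\operatorname{rank}(L_0)\le12,\qquad \|L_0\|_\infty\le\gamma,$$
*such that, with probability at least $1-C/m-e^{-c\Theta}$, every global minimizer satisfies*
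$$\operatorname{rank}(\hat L)\ge c\,\Theta^{1/13}.$$

Since $\gamma$ is arbitrary, enlarging the box by a fixed factor does not remove the effect.

The matrix $L_0$ is essentially a rank-four matrix with a small corner erased. The penalty prefers to restore the corner, but the restored entries slightly overshoot the box. When $\kappa$ is small, a local correction is cheaper than further shrinking of the affected lines. We arrange the overshoots so that every nearly optimal correction has high rank.

When $a_1$ is of order $m$ or larger, which is the range where [1] obtains the fast error rate, the inflation can have the largest possible order.

**Theorem 3.3.** *Let $m=3n^5$ with $n\ge13$, and let $p=1$, $\sigma=0$ and $S_0=0$. There is a matrix $L_0$ of rank 133 with $\|L_0\|_\infty=1$ such that, for every $a_1\in[20m,\infty]$ and every $0<\kappa\le cm^{-2/5}$,*
$$\operatorname{rank}(\hat L)\ge m/3 .$$
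*If the constraint $\|L\|_\infty\le1$ is removed, the minimizer has rank 133.*

This range contains the usual tuning $\kappa\asymp\sqrt{\log m/m}$ and every smaller positive one. The matrix $L_0$ is incoherent and has a bounded condition number. Hence these standard hypotheses do not suffice for a low-rank estimate once the box is imposed.

### 3.3 The critical shape parameter and the price of rank control

In our notation, the choice of $\lambda_1$ recommended in [1] is
$$\kappa=\frac{a_*}{a_1}+\frac{a_*}{m},\qquad a_*=K\sqrt{\frac{m\log m}{p}},\tag{3.1}$$
where we take $K\ge1$ fixed.

**Corollary 3.4.** *Let $p_{ij}=p$ and $S_0=0$, and use the tuning (3.1). The following hold with probability tending to one as $m\to\infty$.*

*(i) If $a_1\le ca_*$ and $\operatorname{rank}(L_0)\le r$ with $r\ge1$, then $\operatorname{rank}(\hat L)\le2r$.*

*(ii) If $a_1\ge Ca_*$, then for every $\sigma\in[0,1]$ there is an $L_0$ of rank at most 12 with*
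$$\operatorname{rank}(\hat L)\ge c\min\Big\{\sqrt{N/m},\ (1+m/a_1)^2\log m\Big\}^{1/13}\longrightarrow\infty .$$

The sufficient condition $a_1=o(\sqrt m)$ of [1] therefore extends by the factor $\sqrt{\log m/p}$, and no further. The transition is abrupt. For $r=12$, changing $a_1$ by a constant factor moves the worst-case rank from at most 24 to at least $c(N/m)^{1/26}$.

We next allow any choice of $\lambda_1$. Let $m\to\infty$, with $p,a_1,\lambda_1$ depending on $m$. Take $p_{ij}=p$ and $S_0=0$, and suppose that Assumption 3 holds with $\sigma=1$. Fix $r\ge12$, and consider the class of all $L_0$ of rank at most $r$ in the box, together with all noises satisfying Assumption 2. We say that $\lambda_1$ *controls the rank* if, for some fixed $K'$, the probability that $\operatorname{rank}(\hat L)\le K'$ tends to one uniformly over this class.

**Corollary 3.5.** *(i) Some choice of $\lambda_1$ controls the rank and gives*
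$$\frac{\|\hat L-L_0\|_F^2}{m^2}\le Cr\min\Big\{1,\ \frac mN+\frac{a_1}{m}\Big\}$$
*with probability tending to one, uniformly over the class.*

*(ii) If $pa_1\to\infty$, then every choice of $\lambda_1$ that controls the rank gives*
$$\frac{\|\hat L-L_0\|_F^2}{m^2}\ge c\min\Big\{1,\ \frac{a_1}{m}\Big\}$$
*with probability tending to one, for some member of the class.*

*Consequently, rank control and a mean squared error $O(m/N)$ are compatible if and only if $a_1=O(m^2/N)$.*

The shape parameter should thus be at most of the order of the inverse sampling ratio. At the other extreme, the box-constrained nuclear norm estimator cannot be both uniformly consistent and of uniformly bounded rank, however $\lambda_1$ is chosen.

**Remark 3.6.** The lower bounds concern exact minimizers on worst-case instances. The surplus singular values in our constructions are small, and a separate truncation step could discard them. We do not claim that the box causes the inflated ranks reported in the experiments of [1].

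## 4 Conclusion and future work

The entrywise constraint can change the rank of an RPCA estimate by a polynomial factor. TL1 prevents this when its slope at zero is of order $1/m$ or larger, and this order is necessary. The nuclear norm reaches such a slope only by losing consistency. TL1 can reach it while keeping its height at the noise level, provided that $a_1=O(m^2/N)$.

The location of the threshold is determined up to constants, but the worst-case rank below it is not determined in general. The exponent $1/13$ has not been optimized, and a gap remains between Theorems 3.1(i) and 3.2. It would also be useful to know how often the effect occurs for random low-rank matrices.

## Appendix A. Theoretical proofs

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $R$ be a fixed matrix, and put $Z=N^{-1}\{T\circ(R+\sigma\xi)-(\mathbb ET)\circ R\}$. With probability at least $1-C/m$, the following hold.*

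*(a) We have $\|\xi\|_\infty\le5c_1\log m$. Along every line,*
$$\sum T_{ij}(1+\xi_{ij}^2)\le Cpm,\qquad \Big|\sum T_{ij}\xi_{ij}(L_0)_{ij}\Big|\le C\sqrt{pm\log m}.$$

*(b) We have $\|Z\|\le C(\|R\|_\infty+\sigma)/\sqrt{mN}$.*

*(c) Every $\Delta$ with $\|\Delta\|_\infty\le3$ satisfies*
$$\frac{\|\Delta\|_F^2}{\nu m^2}\le\|\Delta\|_N^2+\frac{C\|\Delta\|_*}{\sqrt{mN}}+\frac1N .$$
*In particular, if $\operatorname{rank}(\Delta)\le\rho$ and $\rho\ge1$, then*
$$\|\Delta\|_F/m\le C\big(\|\Delta\|_N+\sqrt{\rho m/N}\big).\tag{A.1}$$

*Proof.* The first claim follows from a union bound. We may therefore truncate $\xi_{ij}$ at $5c_1\log m$, which changes its mean by the negligible amount $O(m^{-5/2})$. Bernstein's inequality and $pm\ge\log^3m$ give the rest of (a).

We use the following consequence of [14, Corollary 3.12 and Remark 3.13]. If an $m\times m$ matrix $X$ has independent centered entries bounded by $b$, and the variances along each line sum to at most $v^2$, then
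$$\mathbb P(\|X\|>Cv+t)\le2m\exp(-ct^2/b^2).$$
Applying this to $NZ$ after truncation proves (b).

For (c), put $t=C\sqrt{pm}$ and
$$V=\sup_{\|\Delta\|_\infty\le3}\Big\{\sum_{i,j}(p_{ij}-T_{ij})\Delta_{ij}^2-t\|\Delta\|_*\Big\}\ge0 .$$
Let $E$ be a matrix of independent random signs. The contraction principle in the form of [15] states that, for $K_e$-Lipschitz functions $\varphi_e$ and any offset $b(x)$,
$$\mathbb E\sup_x\Big\{\sum_eE_e\varphi_e(x_e)+b(x)\Big\}\le\mathbb E\sup_x\Big\{\sum_eE_eK_ex_e+b(x)\Big\}.$$
Symmetrization followed by contraction gives
$$\mathbb EV\le\mathbb E\sup_{\|\Delta\|_\infty\le3}\big\{12\langle E\circ T,\Delta\rangle-t\|\Delta\|_*\big\}\le36m^{5/2}\,\mathbb P(12\|E\circ T\|>t)\le\frac1m .$$
Hence $V\le1$ with probability at least $1-1/m$, which proves (c). Inequality (A.1) follows from $\|\Delta\|_*\le\sqrt\rho\|\Delta\|_F$. ∎

The next lemma removes the sparse component from the analysis.

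**Lemma A.2.** *Suppose $Y=A+R+B$ with $2\|R\|_\infty\le N\lambda_2-\theta/2$. For every $\Delta$ and every $S$ with $\|S\|_\infty\le1$,*
$$Q(A+\Delta,S)-Q(A,0)\ge F(A+\Delta)-F(A)-2\langle R,\Delta\rangle_N-2\|B\|_N^2+J,$$
*where $J=\frac12\|\Delta+S\|_N^2+\frac\theta2\|S\|_N^2\ge\frac\theta4\|\Delta\|_N^2$.*

*Proof.* Expand the square, and use $2\langle B,\Delta+S\rangle_N\le2\|B\|_N^2+\frac12\|\Delta+S\|_N^2$. In the box we have $\phi_{a_2}(S)\ge\|S\|_1\ge\|S\|_F^2$. Therefore $\lambda_2\phi_{a_2}(S)-2\langle R,S\rangle_N\ge\frac\theta2\|S\|_N^2$. ∎

**Lemma A.3.** *Let $G=\frac2NT\circ(Y-\hat L-\hat S)$. There is a matrix $\Lambda$ with the following properties.*

*(a) The numbers $f'(\sigma_j(\hat L))$, $j\le\operatorname{rank}(\hat L)$, occur among the singular values of $G-\Lambda$, counted with multiplicity.*

*(b) Every row satisfies $\|\Lambda_{i\cdot}\|_1\le\langle G_{i\cdot},\hat L_{i\cdot}\rangle$, and the same holds for every column.*

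*Proof.* Let $\hat L=U\Sigma V^\top$ be a compact singular value decomposition. The function $\psi(t)=\mu t-f(t)$ is convex and differentiable, with $\psi'(0)=0$. By [16], the map $L\mapsto\sum_j\psi(\sigma_j(L))$ is then differentiable, with gradient $U\psi'(\Sigma)V^\top$ at $\hat L$.

As a function of $L$, the objective is thus a differentiable function plus $\mu\|L\|_*$. Its optimality condition over the box is
$$G-\Lambda=Uf'(\Sigma)V^\top+M,\qquad U^\top M=0,\quad MV=0,$$
where $\Lambda$ lies in the normal cone of the box, so that $\Lambda_{ij}\hat L_{ij}=|\Lambda_{ij}|$. This proves (a).

Moreover, $(G-\Lambda)\hat L^\top=Uf'(\Sigma)\Sigma U^\top$ is positive semidefinite. Its diagonal entries are nonnegative, which is (b) for rows. Columns are treated in the same way. ∎

**Lemma A.4.** *Let $A=U\Sigma V^\top$ be a compact singular value decomposition with smallest singular value $s>0$. Put $D=Uf'(\Sigma)V^\top$ and $\mathcal P^\perp\Delta=(I-UU^\top)\Delta(I-VV^\top)$. For every $\Delta$,*
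$$F(A+\Delta)\ge F(A)+\langle D,\Delta\rangle+f(\|\mathcal P^\perp\Delta\|_*)-\frac{2\mu}{s}\|\Delta\|_F^2 .$$

*Proof.* Let $s_1\ge\dots\ge s_r=s$ be the nonzero singular values of $A$, and let $t_j$ be the singular values of $L=A+\Delta$. We have
$$\sum_{j\le r}s_jt_j-\langle A,L\rangle\le\tfrac12\|\Delta\|_F^2,\qquad \sum_{j\le r}(t_j-s_j)^2\le\|\Delta\|_F^2,\tag{A.2}$$
where the second bound is Mirsky's inequality.

Since $|f''|\le\mu/s$ on $[s,\infty)$, the numbers $f'(s_j)+\mu s_j/s$ are nonincreasing in $j$. Von Neumann's trace inequality for $D+\mu A/s$ and $L$, together with (A.2), gives
$$\langle D,L\rangle\le\sum_{j\le r}f'(s_j)t_j+\frac{\mu}{2s}\|\Delta\|_F^2 .$$
A direct calculation gives
$$f(t_j)-f(s_j)-f'(s_j)(t_j-s_j)=-\frac{\mu a_1^2(t_j-s_j)^2}{(a_1+s_j)^2(a_1+t_j)}\ge-\frac{\mu}{4s}(t_j-s_j)^2 .$$
It follows that $\sum_{j\le r}f(t_j)\ge F(A)+\langle D,\Delta\rangle-\frac{3\mu}{4s}\|\Delta\|_F^2$.

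Next, choose $M=\mathcal P^\perp M$ with $\|M\|\le1$ and $\langle M,L\rangle=\|\mathcal P^\perp\Delta\|_*$. Von Neumann's inequality for $A/s+M$ and $L$ gives
$$\|\mathcal P^\perp\Delta\|_*\le\sum_{j>r}t_j+\frac{\|\Delta\|_F^2}{2s}.$$
The function $f$ is increasing, subadditive and $\mu$-Lipschitz. Hence $\sum_{j>r}f(t_j)\ge f(\|\mathcal P^\perp\Delta\|_*)-\frac{\mu}{2s}\|\Delta\|_F^2$. Adding the two bounds completes the proof. ∎

### A.2 Proof of Theorem 3.1

We work on the event of Lemma A.1 with $R=0$. Put $\Delta=\hat L-L_0$, $x=\|\Delta\|_F/m$ and $y=\|\Delta\|_*/\sqrt{mN}$. In case (i), set $\epsilon=1$.

**Part 1: the error bound.** Apply Lemma A.2 with $(A,R,B)=(L_0,\sigma\xi,S_0)$. Since $Q(\hat L,\hat S)\le Q(L_0,0)$, we get $J+F(\hat L)\le h\bar r+Cy$. Lemma A.1(c) gives $x^2\le C(J+y+1/N)$. Therefore
$$cx^2+J/2+F(\hat L)\le h\bar r+Cy+C/N .$$

At most $2F(\hat L)/h$ singular values of $\hat L$ exceed $a_1$, and the others sum to at most $2F(\hat L)/\mu$. Hence
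$$y\le x\sqrt{\frac mN\Big(r+\frac{2F(\hat L)}h\Big)}+\frac{2F(\hat L)}{\kappa}\sqrt{\frac mN}.$$
Young's inequality and the conditions on $h$ and $\kappa$ now give
$$cx^2+J/2+(1-\epsilon/8)F(\hat L)\le(1+\epsilon/8)h\bar r .\tag{A.3}$$
This proves the error bound.

**Part 2: the rank in case (ii).** Since $|Y-\hat L-\hat S|\le4+|\xi|$ entrywise, every line of $G$ has $\ell_1$ norm at most $C/m$. By Lemma A.3(b), the same holds for $\Lambda$. By Schur's test, the spectral norm is at most the largest $\ell_1$ norm of a line, so $\|G-\Lambda\|\le C/m$.

By Lemma A.3(a), every nonzero singular value $t$ of $\hat L$ satisfies
$$\Big(1-\frac{f(t)}h\Big)^2=\frac{f'(t)}\mu\le\frac C\kappa\le\frac{\epsilon^2}{64}.$$
Thus $F(\hat L)\ge(1-\epsilon/8)h\operatorname{rank}(\hat L)$, and (A.3) gives $\operatorname{rank}(\hat L)\le(1+\epsilon)\bar r$.

**Part 3: the rank in case (i).** Write $G=2Z+G'$, where $G'=\frac2NT\circ(S_0-\Delta-\hat S)$. Define
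$$b_i^2=\sum_jT_{ij}\big\{(S_0-\Delta-\hat S)_{ij}^2+\Delta_{ij}^2\big\}.$$
By (A.3), $\sum_ib_i^2\le CNh\bar r$. Lemma A.1(a) and the Cauchy–Schwarz inequality give
$$\|G'_{i\cdot}\|_1+|\langle Z_{i\cdot},\hat L_{i\cdot}\rangle|\le\frac{C(b_i+\sqrt{\log m})}{\sqrt{mN}}.$$
Lemma A.3(b) and the condition on $\kappa$ then yield $\|(G'-\Lambda)_{i\cdot}\|_1\le\mu/32+Cb_i/\sqrt{mN}$.

It follows that at most $Ch\bar r/(m\mu^2)=C\bar ra_1/\kappa$ rows of $G'-\Lambda$ have $\ell_1$ norm above $\mu/16$. The same holds for columns. Apply Schur's test outside these lines, and use $2\|Z\|\le\mu/8$. We find that $G-\Lambda$ has at most $C\bar ra_1/\kappa$ singular values of size at least $\mu/4$.

Since $f'\ge\mu/4$ on $[0,a_1]$, this bounds the number of singular values of $\hat L$ in $(0,a_1]$. At most $2F(\hat L)/h\le C\bar r$ are larger. ∎

### A.3 Proof of Theorem 3.2

Put $a'=\min\{a_1,\kappa m\}$ and $p'=p\min\{1,\kappa/\sigma\}$, so that $\Theta=p'a'$. Let $\epsilon_0>0$ be a small constant, chosen at the end. The constants $C$ in Parts 1–4 do not depend on it. Set
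$$q=\lfloor(\epsilon_0^2\Theta)^{1/13}\rfloor,\qquad \eta=\frac1{2q^2},\qquad \varepsilon=\frac{\epsilon_0}{q^6}.$$
For large $\Theta$ we have $q\ge2$ and $\varepsilon a'\ge q^7/\epsilon_0$. We can therefore choose a multiple $k$ of $2q^2$ in $[\varepsilon a'/2,\varepsilon a']$. Then $k\le m/2$, and
$$\frac k{a'}\le\varepsilon,\qquad \frac q{p'k}\le2\varepsilon .\tag{A.4}$$

**Part 1: a correction that needs high rank.** Call the upper left $k\times k$ block the *corner*. Divide its rows equally into $2q$ types $(1,l)$ and $(2,l)$, with $l\in[q]$. Divide its columns equally into $2q^2$ types $(i,j,\pm)$, with $i,j\in[q]$.

We define two matrices supported on the corner by describing a column of type $(i,j,\pm)$.

- The matrix $\Gamma$ equals $1$ in rows of type $(1,i)$, equals $\pm1$ in rows of type $(2,j)$, and vanishes elsewhere.
- The matrix $H_*$ equals $\eta(\delta_{il}\pm\delta_{jl})$ in rows of type $(1,l)$ or $(2,l)$.

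On the support of $\Gamma$ we have $H_*=\eta(1\pm\delta_{ij})\Gamma$.

Put $W=(\sqrt2q/k)\Gamma$, and write $|M|_W=\|W\circ M\|_1$. Every nonzero line of $W$ has $\ell_1$ norm $\sqrt2$. Rows of different types are orthogonal, and $WW^\top$ is the projection that averages within each row type. In particular, $\|W\|=1$.

We also have $H_*=KW$, where $K$ is a positive multiple of the 0–1 matrix indicating that two corner rows share the label $l$. Since $K$ is positive semidefinite and $KWW^\top=K$,
$$\|H_*\|_*=\operatorname{tr}K=\langle W,H_*\rangle=\sqrt2\eta k .\tag{A.5}$$

We claim that every $H$ of rank at most $q/2$ satisfies
$$|H-H_*|_W+\sqrt{2\|H\|_*\big(\|H\|_*-\langle W,H\rangle\big)}\ \ge\ \frac{k}{2\sqrt2\,q^3}.\tag{A.6}$$
To prove this, write $H=U_1V_1^\top$, where the factors have at most $q/2$ columns and $\|U_1\|_F^2=\|V_1\|_F^2=\|H\|_*$. Put $\tilde V=W^\top U_1$. Then
$$\|\tilde V\|_F^2\le\|H\|_*,\qquad \|V_1-\tilde V\|_F^2\le2(\|H\|_*-\langle W,H\rangle).$$

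Consider a column of type $(i,j,\pm)$, and let $v$ and $\tilde v$ be the corresponding rows of $V_1$ and $\tilde V$. We have $\tilde v=g_i\pm g'_j$, where $g_i$ and $g'_j$ are $\sqrt2q/k$ times the sums of the rows of $U_1$ of types $(1,i)$ and $(2,j)$. The inner product of this column of $W$ with the same column of $H$ is $\langle\tilde v,v\rangle$. For $H_*$ it is $\sqrt2\eta(1\pm\delta_{ij})$.

Sum over the columns and apply the Cauchy–Schwarz inequality. The left side of (A.6) is at least
$$\frac k{2q^2}\sum_{i,j,\pm}\Big|\|g_i\pm g_j'\|^2-\sqrt2\eta(1\pm\delta_{ij})\Big|\ \ge\ \frac k{2q^2}\sum_{i,j}\big|4\langle g_i,g'_j\rangle-2\sqrt2\eta\delta_{ij}\big| .$$
The matrix $(\langle g_i,g_j'\rangle)$ has rank at most $q/2$, and the entrywise $\ell_1$ norm dominates the nuclear norm. The last sum is therefore at least $\sqrt2\eta q$, which proves (A.6).

**Part 2: the matrix $L_0$.** Put $z_l=(\cos(\pi l/q),\sin(\pi l/q))$. We define $A=X_1X_2^\top$, with $X_1,X_2\in\mathbb R^{m\times4}$, as follows.

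- A row of type $(1,l)$ receives the vector $(z_l,0)$, and a row of type $(2,l)$ receives $(0,z_l)$.
- A column of type $(i,j,\pm)$ receives $\{1+\eta(1\pm\delta_{ij})\}(z_i,\pm z_j)$.
- The remaining rows and columns receive the four coordinate vectors cyclically, multiplied by $\gamma/4$.

All these vectors are bounded, and $X_1^\top X_1,X_2^\top X_2\succeq cmI$. Hence $A=U\Sigma V^\top$ has rank four, $\sigma_4(A)\ge cm$, and the rows of $U$ and $V$ have norm at most $C/\sqrt m$.

The matrix $L_*=A-H_*$ equals $\Gamma$ on the support of $\Gamma$. Elsewhere in the corner, its entries are bounded in absolute value by $\cos(\pi/q)+4\eta\le1$. Outside the corner they are bounded by $\gamma/2$. Thus $L_*$ is feasible, and every feasible $L$ satisfies
$$\langle W,L_*-L\rangle=|L_*-L|_W .\tag{A.7}$$

Let $D$ and $\mathcal P^\perp$ be as in Lemma A.4, and put $\mathcal PM=M-\mathcal P^\perp M$. Let $A^\square$ be the corner of $A$, padded with zeros. Define
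$$R=\frac{m^2}2(D+\mu\mathcal PW),\qquad L_0=A+R-A^\square .$$
The bounds on the rows of $U,V$ and on the lines of $W$ give $\|R\|_\infty\le C\kappa$. Hence $\|L_0\|_\infty\le\gamma$ for small $\kappa$. The matrix $A+R$ lies in the range of $\mathcal P$, so it has rank at most 8. Therefore $\operatorname{rank}(L_0)\le12$.

We need one more estimate. Write $\mathcal PM=UU^\top M+M'VV^\top$ with $M'=(I-UU^\top)M$. Then
$$|(\mathcal PM)_{ij}|\le Cm^{-1/2}\big(\|M_{\cdot j}\|_2+\|M'_{i\cdot}\|_2\big).$$
Summing against $|W|$ gives
$$|\mathcal PM|_W\le C\sqrt{k/m}\,\|M\|_F .\tag{A.8}$$

**Part 3: comparison of objective values.** We work on the event of Lemma A.1 for this $R$. We also require that at most $2pk^2$ corner entries are observed. Since $pk^2\ge(pk)^2\ge c\Theta$, Chernoff's bound shows that this requirement fails with probability at most $e^{-c\Theta}$.

Define
$$\mathcal E=\frac{k^2}{m^2}+(\kappa+\sigma)\frac{qm}N .$$
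By (A.4), $\mathcal E\le5\mu\varepsilon k$. Mirsky's inequality gives $F(L_*)\le F(A)+\mu\|H_*\|_*$. Since $H_*$ is bounded and supported on the corner, expanding the loss and using (A.5) gives
$$Q(L_*,0)-Q(A,0)\le\mu\|H_*\|_*+\frac{Ck^2}{m^2}+2\|Z\|\|H_*\|_*\le\mu\langle W,H_*\rangle+C\mathcal E .\tag{A.9}$$

Suppose now that a global minimizer has $\operatorname{rank}(\hat L)\le q/2$. Put
$$\Delta=\hat L-A,\qquad H=-\mathcal P^\perp\Delta=-\mathcal P^\perp\hat L,\qquad x=\|\Delta\|_F/m,\qquad \omega=\sqrt{qm/N}.$$
Then $\operatorname{rank}(H)\le q/2$, $\operatorname{rank}(\Delta)\le3q$ and $\|\Delta\|_\infty\le3$. By the definition of $R$,
$$2\langle R+\sigma\xi,\Delta\rangle_N=\langle D,\Delta\rangle+\mu\langle W,\mathcal P\Delta\rangle+2\langle Z,\Delta\rangle .$$
For small $\kappa$, Lemma A.2 applies to $Y=A+(R+\sigma\xi)-A^\square$. Combining it with Lemma A.4 cancels $\langle D,\Delta\rangle$ and gives
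$$Q(\hat L,\hat S)-Q(A,0)\ge\frac\theta4\|\Delta\|_N^2+f(\|H\|_*)-\mu\langle W,\mathcal P\Delta\rangle-C\kappa x^2-C(\kappa+\sigma)\omega x-\frac{Ck^2}{m^2}.$$
By (A.1), $x\le C(\|\Delta\|_N+\omega)$. For small $\kappa$, Young's inequality therefore gives
$$\frac\theta4\|\Delta\|_N^2-C\kappa x^2-C(\kappa+\sigma)\omega x\ge\kappa x^2-C(\kappa+\sigma)\omega^2 .$$
Compare with (A.9), use $Q(\hat L,\hat S)\le Q(L_*,0)$, and divide by $\mu$. We obtain
$$\frac{\|\Delta\|_F^2}m+\frac{f(\|H\|_*)}\mu-\langle W,\mathcal P\Delta\rangle\le\langle W,H_*\rangle+C\varepsilon k .\tag{A.10}$$

**Part 4: the contradiction.** Relations (A.5), (A.8) and (A.10) imply $f(\|H\|_*)/\mu\le Ck$. Since $k/a_1\le\varepsilon$ is small, it follows that $\|H\|_*\le Ck$. Hence
$$f(\|H\|_*)/\mu\ge\|H\|_*-\|H\|_*^2/a_1\ge\|H\|_*-C\varepsilon k .$$
Now $L_*-\hat L=H-H_*-\mathcal P\Delta$. By (A.7), inequality (A.10) becomes
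$$\frac{\|\Delta\|_F^2}m+|L_*-\hat L|_W+\big(\|H\|_*-\langle W,H\rangle\big)\le C\varepsilon k .$$
All three terms on the left are nonnegative. Using (A.8) again,
$$|H-H_*|_W\le|L_*-\hat L|_W+|\mathcal P\Delta|_W\le C\sqrt\varepsilon\,k .$$
The left side of (A.6) is thus at most $C\sqrt{\epsilon_0}\,k/q^3$. This is impossible when $\epsilon_0$ is small enough. We conclude that $\operatorname{rank}(\hat L)>q/2\ge c\Theta^{1/13}$. ∎

### A.4 Proof of Theorem 3.3

Index the rows and columns by the group $\mathbb Z_3\times\mathbb Z_n^5$. For a real even function $g=\sum_\chi\hat g(\chi)\chi$ on this group, let $[g]$ be the symmetric matrix with entries $g(x-x')$. Its eigenvalues are the numbers $m\hat g(\chi)$.

**Part 1: the matrix $L_0$.** For $y\in\mathbb Z_n^5$, put
$$\alpha(y)=\frac15\sum_{l=1}^5\cos\frac{2\pi y_l}n,\qquad \beta(y)=\frac1{30}\sum_{l=1}^5\sum_{j=1}^6\cos\frac{2\pi jy_l}n .$$
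Let $L_0=[g]$, where
$$g(z,y)=g_0(y)-2\cos(2\pi z/3)\,g_1(y),\qquad g_0=\frac9{20}(1+\alpha),\qquad g_1=\frac1{10}+\frac{1-\beta}{200}.$$
The function $g_0$ has 11 nonzero Fourier coefficients, all positive. The function $g_1$ has one positive and 60 negative coefficients. Their sizes do not depend on $n$, and $\operatorname{rank}(L_0)=11+2\cdot61=133$.

We have $|g(0,y)|\le0.7$. For $z\ne0$, the inequality $1-\beta\le36(1-\alpha)$ gives $0\le g(z,y)\le1-(1-\alpha(y))/4$. Thus $g=1$ at the two points $(\pm1,0)$, and
$$|g|\le1-\frac{2}{5n^2}\quad\text{at all other points.}\tag{A.11}$$

**Part 2: a candidate solution.** Put $t=\kappa/2$, and let $\mathcal T(x)$ minimize the strictly convex function $v\mapsto(v-x)^2+f(m|v|)$. The map $\mathcal T$ is odd and continuous, and it vanishes exactly on $[-t,t]$. For $t<|x|\le1$, it moves $x$ toward zero by
$$t\,(1+m|\mathcal T(x)|/a_1)^{-2}\in[0.9t,\,t],$$
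because $a_1\ge20m$.

For $\ell\in[t,2t]$, define $u(z,y)=u_0(y)-2\cos(2\pi z/3)u_1(y)$ by
$$\hat u_0=\mathcal T(\hat g_0-\ell),\qquad \hat u_1=\mathcal T(\hat g_1-\ell/2).$$
The number $u(1,0)-1$ is the sum of the changes in the coefficients of $g_0$ and $g_1$. At $\ell=t$ it is at least
$$t\,(-11\cdot2-1.5+60\cdot0.4)>0 .$$
At $\ell=2t$ no coefficient increases and those of $g_0$ decrease, so it is negative. Choose $\ell\in(t,2t)$ such that $u(\pm1,0)=1$.

Each of the 72 nonzero coefficients of $g_0$ and $g_1$ moves by at most $3t$. The zero coefficients of $g_1$ remain zero. The zero coefficients of $g_0$ all become strictly negative, and their total size is at most $216t$ because the changes sum to zero. Hence $\|u-g\|_\infty\le Ct$.

By (A.11), $[u]$ is feasible when $\kappa\le cn^{-2}$. All $n^5$ coefficients of $u_0$ are nonzero, so $\operatorname{rank}[u]\ge m/3$.

**Part 3: optimality.** Let $w$ equal $m/2$ at $(\pm1,0)$ and vanish elsewhere. Its Fourier coefficient is $1$ at characters trivial on $\mathbb Z_3$, and $-1/2$ at the others. Therefore $\hat u=\mathcal T(\hat g-\ell\hat w)$. By von Neumann's inequality, $[u]$ minimizes
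$$m^{-2}\|L-L_0\|_F^2+F(L)+\langle\Lambda,L\rangle,\qquad \Lambda=2\ell m^{-2}[w],$$
over all matrices $L$.

The function $f(s)+\mu s^2/a_1$ is convex and increasing, so $F+(\mu/a_1)\|\cdot\|_F^2$ is convex. With $R=L_0-[u]$, the optimality condition at $[u]$ then gives
$$F([u]+\Delta)-F([u])\ge2\langle R,\Delta\rangle_N-\langle\Lambda,\Delta\rangle-\frac\mu{a_1}\|\Delta\|_F^2 .$$
The matrix $\Lambda$ is nonnegative and is supported where $[u]=1$. Hence $\langle\Lambda,\Delta\rangle\le0$ whenever $[u]+\Delta$ is feasible. Since $\|R\|_\infty\le C\kappa$, Lemma A.2 applies with $B=0$ and gives
$$Q([u]+\Delta,S)-Q([u],0)\ge\Big(\frac\theta4-\frac\kappa{20}\Big)\frac{\|\Delta\|_F^2}{m^2}.$$
Thus $\hat L=[u]$.

Without the constraint on $L$, the same argument applies with $\ell=0$. The minimizer then has Fourier coefficients $\mathcal T(\hat g)$, and its rank is 133. ∎

### A.5 Proof of Corollary 3.4 and Corollary 3.5

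*Proof of Corollary 3.4.* Under (3.1) we have $h\ge a_*/m\gg m/N$ and $a_*/m\to0$. If $a_1\le ca_*$, then $\kappa\ge1/c$, and Theorem 3.1(ii) applies with $\epsilon=1$.

If $a_1\ge Ca_*$, then $\kappa$ is small, and
$$\Theta\ge\min\{p\kappa a_1,\ p\kappa^2m\}\ge\min\big\{\sqrt{N/m},\ (1+m/a_1)^2\log m\big\}.$$
Theorem 3.2 completes the proof. ∎

*Proof of Corollary 3.5.* (i) For finite $a_1$, take $h=C(m/N+a_1/m)$. Then $\kappa\ge C$, and Theorem 3.1 applies. The mean squared error is also at most 4 because of the box. For $a_1=\infty$, take $\kappa$ to be a large constant. The bound $\|G-\Lambda\|\le C/m$ from Section A.2, together with Lemma A.3(a), then forces $\hat L=0$.

(ii) We may assume that the number of observations lies in $[N/2,2N]$. We first show that rank control requires $\kappa>c$ for all large $m$, where $c$ is the constant of Theorem 3.2 with $\gamma=1$.

Suppose that $\kappa\le\frac16\sqrt{m/N}$ along a subsequence. Take $L_0=0$ and $\sigma=1$, with random signs as the noise. The feasible pair $(T\circ Y,0)$ has objective value at most $\mu\sqrt{2mN}<1/4$. On the other hand, Lemmas A.1 and A.2 give
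$$Q(\hat L,\hat S)\ge\frac12-C\,\frac mN\max\{1,\operatorname{rank}(\hat L)\}.$$
Thus $\operatorname{rank}(\hat L)\ge cN/m\to\infty$.

Suppose instead that $\frac16\sqrt{m/N}\le\kappa\le c$ along a subsequence. Take $\sigma=0$. Then $\Theta\ge\min\{pa_1,\frac16\sqrt{N/m}\}\to\infty$, and Theorem 3.2 rules out rank control.

We therefore have $\kappa>c$. Take $\sigma=0$, and let every entry of $L_0$ equal $b$, where $b^2=c'\min\{1,a_1/m\}$. For a small enough constant $c'$,
$$f(bm/2)\ge\frac\kappa2\min\Big\{\frac{a_1}m,\frac b2\Big\}>2b^2\ge Q(0,0)\ge F(\hat L).$$
Hence $\|\hat L\|<bm/2$, while $\|L_0\|=bm$. It follows that $\|\hat L-L_0\|_F^2/m^2\ge b^2/4$.

Finally, $a_1/m=pa_1\cdot m/N$. The stated equivalence follows from (i) when $pa_1$ is bounded, and from (ii), applied along a subsequence, when it is not. ∎

## References

[1] K. Zhao, H. Zhang, J. Wang and Y. Lou. Transformed $\ell_1$ regularizations for robust principal component analysis: Toward a fine-grained understanding. arXiv:2510.03624, 2025.

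[2] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 58, 2011.

[3] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *J. Mach. Learn. Res.*, 13, 2012.

[4] A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.*, 40, 2012.

[5] O. Klopp, K. Lounici and A. B. Tsybakov. Robust matrix completion. *Probab. Theory Related Fields*, 169, 2017.

[6] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.

[7] F. Bunea, Y. She and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 39, 2011.

[8] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39, 2011.

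[9] A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv preprint, 2024.

[10] Y. Chen, J. Fan, C. Ma and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: Noise, outliers and missing data. *Ann. Statist.*, 49, 2021.

[11] K. Zhao, J. Wang and Y. Lou. Noisy low-rank matrix completion via transformed $L_1$ regularization and its theoretical properties. *AISTATS*, 2025.

[12] X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 32, 2010.

[13] W. Slofstra. Lower bounds on the entanglement needed to play XOR non-local games. *J. Math. Phys.*, 52, 2011.

[14] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44, 2016.

[15] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4, 2003.

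[16] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 2, 1995.
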